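\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1.1in]{geometry}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}

\newcommand{\va}{\pmb{a}}
\newcommand{\vb}{\pmb{b}}
\newcommand{\vw}{\pmb{w}}
\newcommand{\x}{\pmb{x}}
\newcommand{\y}{\pmb{y}}
\newcommand{\z}{\pmb{z}}
\newcommand{\M}{\pmb{M}}
\newcommand{\X}{\pmb{X}}
\newcommand{\bH}{\pmb{H}}
\newcommand{\bE}{\pmb{E}}
\newcommand{\bS}{\pmb{S}}
\newcommand{\bQ}{\pmb{Q}}
\newcommand{\bD}{\pmb{D}}
\newcommand{\bG}{\pmb{\Gamma}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mB}{\mathcal{B}}
\newcommand{\mG}{\mathcal{G}}
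\newcommand{\mH}{\mathcal{H}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mP}{\mathcal{P}}
\newcommand{\mW}{\mathcal{W}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nm}[1]{\lVert #1\rVert}

\begin{document}

\title{Sharp Tail Dependence in Low-Rank Matrix Recovery via Quadratic Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Li showed that an approximately rank-$r$ Hermitian $n\times n$ matrix can be recovered by convex programming from order $f\cdot rn$ quadratic samples, when the sampling vectors have independent entries with $4+\delta$ moments. The factor $f$ is a power of the moment bound $\alpha$ divided by a power of a non-degeneracy parameter $\zeta$. They left open whether the dependence of their bounds on these parameters is optimal.

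We determine the optimal dependence, and find that the cost of heavy tails is additive. Let $T$ be the tail scale of the entries, which is of order $(\alpha/\zeta)^{2/\delta}$ in the setting above. For all large $n$ and every $r\le n$, the worst-case sample complexity of stable recovery in the Frobenius norm is $\min\{(r+T\sqrt r)\,n/\zeta,\ n^2\}$ up to universal constants. Nuclear norm minimization and semidefinite-constrained empirical risk minimization attain it, and no decoder does better. For $r\ge2$, exact recovery by nuclear norm minimization has the smaller threshold $\min\{(r+T)\,n/\zeta,\ n^2\}$. We also obtain the optimal exponent in the failure probability and the optimal noise constant in every $\ell_q$-norm. Four moments suffice. The main tool is a small ball method with weights that depend on few coordinates.
\end{abstract}

\section{Introduction}

Phase retrieval, covariance sketching and quantum state tomography all ask for a low-rank matrix given some values of its quadratic form~\cite{CSV,CCG,KRT}. Let $\mH_n$ be the space of complex Hermitian $n\times n$ matrices. An unknown $\M_0\in\mH_n$ is observed through
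\begin{equation}\label{eq:sample}
\y=\mA(\M_0)+\pmb\omega,\qquad \mA(\M):=\{\va_k^*\M\va_k\}_{k=1}^m,
\end{equation}
where $\va_1,\dots,\va_m$ are independent copies of a random vector $\va\in\C^n$ and $\pmb\omega\in\R^m$ is noise. If a bound $\nm{\pmb\omega}_{\ell_q}\le\eta$ is available, the usual decoder is nuclear norm minimization,
\begin{equation}\label{nuclear}
\min_{\M\in\mH_n}\nm{\M}_*\quad\text{subject to}\quad\nm{\mA(\M)-\y}_{\ell_q}\le\eta .
\end{equation}
For positive semidefinite targets one can do without $\eta$ and solve
\begin{equation}\label{PSD}
\min_{\M\in\mH_n}\nm{\mA(\M)-\y}_{\ell_q}\quad\text{subject to}\quad\M\succeq\pmb0 .
\end{equation}

For Gaussian and non-degenerate sub-Gaussian vectors, convex programs of this kind succeed with $m=\mathcal O(rn)$ samples~\cite{CL,CZ,CCG,KRT,KKRT,KS}; see~\cite{McRae} for recent nonconvex counterparts. The hidden constant depends on the distribution. For phase retrieval, Krahmer and St\"oger~\cite{KS} made it explicit. Their bound contains the twentieth power of the sub-Gaussian norm, and they left its optimality open.

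Huang and Li~\cite{HL} extended the theory to heavy tails. Suppose that the entries $a_i$ of $\va$ are independent, have mean zero and variance one, and satisfy
\begin{equation}\label{eq:HL}
\E|a_i|^{4+\delta}\le\alpha,\qquad \E|a_i|^4\ge1+\zeta,\qquad|\E a_i^2|^2\le1-\zeta .
\end{equation}
Their main theorem states that if $m\gtrsim_\delta f_0\,rn$, then with probability at least $1-e^{-cg_0^2m}$ the program~\eqref{nuclear} recovers every $\M_0$ with Frobenius error at most $C\nm{\M_0^{r,c}}_*/\sqrt r+C_\delta\,\eta/(h_0m^{1/q})$. Here $\M_0^{r,c}$ is the error of the best rank-$r$ approximation, and
\begin{equation}\label{eq:HLconst}
g_0=\frac{\zeta^{1+4/\delta}}{\alpha^{4/\delta}},\qquad f_0=\frac{\alpha^{4/(4+\delta)}}{\zeta g_0^2},\qquad h_0=\sqrt\zeta\,g_0 .
\end{equation}
They prove a similar result for~\eqref{PSD}, with a failure probability that contains terms polynomial in $1/m$. In~\cite[Remark~1]{HL} they leave open whether these bounds are optimal in $\alpha$, $\zeta$ and $\delta$. This is the question we address.
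\begin{itemize}
\item[]\textbf{\textit{How many additional samples do heavy tails really cost, and how much do they amplify the noise?}}
\end{itemize}

We answer it with matching upper and lower bounds. Under~\eqref{eq:HL}, and up to constants depending on $\delta$, the answer is as follows. The first row is for large $n$, and its sharp value is capped at $n^2$.
\begin{center}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lcc}
\toprule
 & Huang and Li~\cite{HL} & Sharp value\\
\midrule
Number of samples & $\alpha^{\frac8\delta+\frac4{4+\delta}}\,\zeta^{-3-\frac8\delta}\,rn$ & $\zeta^{-1}rn+\alpha^{\frac2\delta}\zeta^{-1-\frac2\delta}\sqrt r\,n$\\
Failure exponent & $g_0^2\,m$ & $g_0\,m$\\
Noise constant & $\sqrt\zeta\,g_0$ & $\sqrt\zeta\,g_0^{(1/q-1/2)_+}$\\
\bottomrule
\end{tabular}
\end{center}
In particular, the moment bound $\alpha$ does not multiply $rn$ at all. It enters through a separate term of order $\sqrt r\,n$. For exact recovery this term drops to order $n$, so heavy tails separate exact recovery from stable recovery in the Frobenius norm.

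The analyses in~\cite{KKRT,KS,HL} use Mendelson's small ball method~\cite{KM,Tropp}, which gives every sample the same weight. With heavy tails, the information about a given matrix may sit in a small fraction of the samples, while all samples contribute to the fluctuations. We therefore weight each sample by a proxy for the conditional standard deviation of $\va_k^*\M\va_k$. These weights depend on $\M$, but Maurey's empirical method~\cite{Pisier} replaces them by members of a small family, each depending on a number of coordinates that does not grow with $n$. The remaining coordinates are independent of the weights, and an inequality of Bandeira, Boedihardjo and van Handel~\cite{BBvH} controls them with a constant that does not depend on the tails. A related separation of a few dominant coordinates from the rest is used by Abdalla, de Dios Pont, Ramos and Taylor~\cite{ADRT} for stability of real phase retrieval at the population level. For the lower bounds, we reproduce the samples of a $2\times2$ matrix by a matrix of small nuclear norm supported on other coordinates. This is a relative of the quotient property, which was established for Gaussian rank-one measurements in~\cite{KKM}.

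We use the following notation. The nuclear, Frobenius and operator norms are $\nm\cdot_*$, $\nm\cdot_F$ and $\nm\cdot_{op}$, and $\langle\X,\pmb Y\rangle=\Tr(\X^*\pmb Y)$. The matrix $\M^r$ keeps $r$ eigenvalues of $\M$ of largest modulus, and $\M^{r,c}=\M-\M^r$. Subvectors $\x_I$ and submatrices $\M_{IJ}$ are padded with zeros to full size. The $\varepsilon_k$ are Rademacher signs independent of everything else, and $x_+=\max\{x,0\}$. The letters $C,c$, with or without indices, and the symbols $\lesssim,\gtrsim,\asymp$ refer to positive universal constants. A subscript $\delta$ allows dependence on $\delta$.

Section~\ref{sec:main} states the results. Section~\ref{sec:proof} proves the recovery guarantees and Section~\ref{sec:lower} proves the lower bounds. Section~\ref{sec:PR} records the consequences for phase retrieval. Two auxiliary proofs are in the appendices.

\section{Main Results}\label{sec:main}

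We measure the tails by a truncation level. This makes all constants universal and requires no moment beyond the fourth.

\begin{definition}\label{def:class}
Let $0<\zeta\le1$ and $T\ge2$. A complex random variable $a$ with $\E a=0$ and $\E|a|^2=1$ belongs to $\mP(\zeta,T)$ if
\begin{equation*}
\E|a|^4\ge1+\zeta,\qquad|\E a^2|^2\le1-\zeta,\qquad\E\big[|a|^4\one_{\{|a|^2>T\}}\big]\le\zeta/2 .
\end{equation*}
\end{definition}

The last condition holds for some $T$ whenever $\E|a|^4<\infty$. Under~\eqref{eq:HL} its left side is at most $\alpha T^{-\delta/2}$, so it holds with $T=2(2\alpha/\zeta)^{2/\delta}$. For $1\le r\le n$ and $q\ge1$, set
\begin{gather*}
g=\frac{\zeta}{T^2},\qquad h_q=\sqrt\zeta\,g^{(1/q-1/2)_+},\qquad m_0=\frac{r\sqrt n}{\zeta g^2},\\
m_F=\min\Big\{\frac{(r+T\sqrt r)\,n}{\zeta},\,n^2\Big\},\qquad m_*=\min\Big\{\frac{(r+T)\,n}{\zeta},\,n^2\Big\}.
\end{gather*}
The term $m_0$ is of lower order: if $n\ge\zeta^{-2}g^{-4}$, then $m_0\le rn\le m_*\le m_F$ for every $r$.

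Our first theorem is the Frobenius norm guarantee for both programs.

\begin{theorem}\label{thm:F}
Assume that the entries of $\va$ are independent and belong to $\mP(\zeta,T)$. Let $1\le r\le n$ and
\begin{equation*}
m\ge C_1(m_F+m_0).
\end{equation*}
With probability at least $1-e^{-c_1gm}$, the following holds for all $q\ge1$, all $\M_0\in\mH_n$ and all $\pmb\omega,\eta$ with $\nm{\pmb\omega}_{\ell_q}\le\eta$. Every solution $\M^\sharp$ of~\eqref{nuclear} satisfies
\begin{equation}\label{eq:errF}
\nm{\M_0-\M^\sharp}_F\le\frac{\nm{\M_0^{r,c}}_*}{\sqrt r}+C_2\frac{\eta}{h_q\,m^{1/q}} .
\end{equation}
If $\M_0\succeq\pmb0$, every solution of~\eqref{PSD} satisfies~\eqref{eq:errF} with $\eta=\nm{\pmb\omega}_{\ell_q}$.
\end{theorem}

Fewer samples suffice when the error is measured in the nuclear norm.

\begin{theorem}\label{thm:N}
Theorem~\ref{thm:F} remains true under the weaker condition $m\ge C_1(m_*+m_0)$ if~\eqref{eq:errF} is replaced by
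\begin{equation}\label{eq:errN}
\nm{\M_0-\M^\sharp}_*\le8\nm{\M_0^{r,c}}_*+C_2\frac{\sqrt r\,\eta}{h_q\,m^{1/q}} .
\end{equation}
In particular, all targets of rank at most $r$ are then recovered exactly from noiseless data.
\end{theorem}

The lower bounds are attained by each of the following two members of $\mP(\zeta,T)$.
\begin{itemize}
\item \emph{The sparse law.} Each of the values $\pm\sqrt T$ has probability $(1+\sqrt{1-\zeta})/(4T)$, each of $\pm\mathrm i\sqrt T$ has probability $(1-\sqrt{1-\zeta})/(4T)$, and otherwise $a=0$. Here $\E|a|^4=T$ and $|\E a^2|^2=1-\zeta$.
\item \emph{The two-level law.} We have $|a|^2=T$ with probability $\zeta/(\zeta+(T-1)^2)\le4g$, and $|a|^2=1-\zeta/(T-1)$ otherwise. The phase is uniform and independent of $|a|$. Here $\E|a|^4=1+\zeta$ and $\E a^2=0$.
\end{itemize}

\begin{theorem}\label{thm:lower}
Let $n\ge C_3g^{-4}$, $1\le r\le n$ and $D\ge1$. Let the entries of $\va$ be i.i.d.\ with the sparse law or the two-level law.
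\begin{itemize}
\item[(a)] If $m\le c_3D^{-2}m_F$, then with probability at least $0.9$ there is no map $\Delta:\R^m\to\mH_n$ such that
\[
\nm{\M_0-\Delta(\mA(\M_0))}_F\le D\,\nm{\M_0^{r,c}}_*/\sqrt r\qquad\text{for all }\M_0\succeq\pmb0 .
\]
\item[(b)] If $r\ge2$ and $m\le c_3m_*$, there is a fixed $\M_0$ of rank at most $r$ which, with probability at least $0.9$, does not solve~\eqref{nuclear} for $\y=\mA(\M_0)$ and $\eta=0$.
\end{itemize}
With $m_F$ and $m_*$ replaced by $\min\{rn/\zeta,n^2\}$, both statements hold for every law in $\mP(\zeta,T)$ that satisfies $\min\{\E|a|^4-1,\,1-|\E a^2|^2\}=\zeta$.
\end{theorem}

The constants $g$ and $h_q$ cannot be improved at any sample size.

\begin{theorem}\label{thm:gh}
Let $n\ge2$ and $m\ge1$, and let the entries of $\va$ be i.i.d.
\begin{itemize}
\item[(a)] For the sparse law and the two-level law, with probability at least $e^{-16gm}$ two distinct positive semidefinite matrices of rank one have the same samples.
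\item[(b)] For each $q\ge1$ there is a law in $\mP(\zeta,T)$ for which the following holds with probability at least $0.9$. For every $\eta>0$ and every map $\Delta:\R^m\to\mH_n$, there are $\M_0\succeq\pmb0$ of rank one and $\pmb\omega$ with $\nm{\pmb\omega}_{\ell_q}\le\eta$ such that $\nm{\M_0-\Delta(\y)}_F\ge\eta/(60h_qm^{1/q})$.
\end{itemize}
\end{theorem}

Some comments on these statements follow.

\begin{remark}[Comparison with Huang and Li]
Under~\eqref{eq:HL} we have $g\asymp_\delta g_0$, $h_q\ge\sqrt{\zeta g}$, and $m_F+m_0\le2rn/(\zeta g^2)\lesssim_\delta f_0rn$. Hence, up to constants depending on $\delta$, Theorem~\ref{thm:F} contains Theorems~1 and~2 of~\cite{HL} in every dimension. It also removes the polynomial terms from the failure probability for~\eqref{PSD}. With eight moments and large $n$, for example, the sample size $\alpha^{5/2}\zeta^{-5}rn$ becomes $\zeta^{-1}rn+\alpha^{1/2}\zeta^{-3/2}\sqrt r\,n$.
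\end{remark}

\begin{remark}[Sharpness in $\alpha$ and $\zeta$]
Let $\alpha\ge2^{3+\delta/2}$ and $T'=(\alpha/(8\zeta))^{2/\delta}\ge2$. The two-level law with parameters $(\zeta,T')$ has $\E|a|^{4+\delta}\le1+4\zeta(T')^{\delta/2}\le\alpha$, so it satisfies~\eqref{eq:HL}. So does the law with $|a|^2\le2$ that we use in Theorem~\ref{thm:gh}(b) for $q>2$. Since $T'\asymp_\delta2(2\alpha/\zeta)^{2/\delta}$, all three entries in the last column of the table are optimal over the class~\eqref{eq:HL}.
\end{remark}

\begin{remark}[Tails Do Not Matter at Large Rank]
Fix any centered law of variance one with finite fourth moment and $\zeta=\min\{\E|a|^4-1,1-|\E a^2|^2\}>0$. For $r\ge T^2$ and large $n$, the sample complexity of this particular law is $\min\{rn/\zeta,n^2\}$ up to universal constants.
\end{remark}

\begin{remark}[Sparse Sampling Vectors]
For $\zeta=1$, the sparse law gives vectors with an expected fraction $1/T$ of nonzero entries. For fixed $r\ge2$ and large $n$, the Gaussian rate $\mathcal O(rn)$ for exact recovery by~\eqref{nuclear} persists if and only if this fraction is at least of order $1/r$. For~\eqref{eq:errF}, the critical fraction is $1/\sqrt r$.
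\end{remark}

\begin{remark}[Scope of the Optimality Claims]
We have not optimized $m_0$, and the sample sizes are shown to be sharp only for $n\gtrsim\zeta^{-2}g^{-4}$. Theorem~\ref{thm:lower}(a) applies to all decoders. Part~(b) concerns only the program~\eqref{nuclear} with $r\ge2$.
\end{remark}

\section{Proof of the Recovery Guarantees}\label{sec:proof}

From now on the entries of $\va$ are independent and belong to $\mP(\zeta,T)$. We set
\begin{equation*}
t=8T,\qquad L=\frac{16t^2}{\zeta}=\frac{1024}{g},\qquad K=(128nL)^{1/4},\qquad\tilde n=n+K^2\log^3(2n).
\end{equation*}
Note that $t\ge16$ and $\E|a_i|^4\le T+1/2\le t$. We use the symmetrization and contraction inequalities of~\cite[Chapters~4 and~6]{LT} without further reference.

\subsection{Preliminaries}

\subsubsection{Cone Condition}

The following deterministic lemma treats both programs at once. The case distinction according to the trace follows an idea in~\cite{KS}.

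\begin{lemma}\label{lm:cone}
Let $\M^\sharp$ solve~\eqref{nuclear} with $\nm{\pmb\omega}_{\ell_q}\le\eta$, or let it solve~\eqref{PSD} with $\M_0\succeq\pmb0$ and put $\eta=\nm{\pmb\omega}_{\ell_q}$. Then $\M=\M^\sharp-\M_0$ satisfies $\nm{\mA(\M)}_{\ell_q}\le2\eta$. Moreover, either $\Tr\M\ge\frac12\nm\M_*$, or
\begin{equation}\label{eq:cone}
\nm\M_*\le4\nm{\M^r}_*+4\nm{\M_0^{r,c}}_* .
\end{equation}
\end{lemma}

\begin{proof}
The first claim holds because $\M_0$ is feasible. Let $s_j$ denote the singular values in decreasing order. Mirsky's inequality~\cite{Mirsky} gives
\[
\nm{\M^\sharp}_*\ge\sum_j|s_j(\M_0)-s_j(\M)|\ge\nm{\M_0^r}_*-\nm{\M^r}_*+\nm{\M^{r,c}}_*-\nm{\M_0^{r,c}}_* .
\]
Hence $\nm\M_*\le2\nm{\M^r}_*+2\nm{\M_0^{r,c}}_*+(\nm{\M^\sharp}_*-\nm{\M_0}_*)$. The last bracket is nonpositive for~\eqref{nuclear} and equals $\Tr\M$ for~\eqref{PSD}.
\end{proof}

\subsubsection{Weighted Small Ball Method}

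We use the following variant of the method of~\cite{KM,Tropp}. Its proof is standard and is given in Appendix~\ref{ap:SB}.

\begin{proposition}\label{pr:SB}
Let $(\va_k,\tilde\va_k,w_k,\chi_k)$, $k\le m$, be independent copies of $(\va,\tilde\va,w,\chi)$, where $w\ge0$, $\chi\in\{0,1\}$, and $\tilde\va=\va$ whenever $\chi=1$. Let $\mK\subset\mH_n$ be compact and convex with $\pmb0\in\mK$, and let $\lambda,\tau>0$. Suppose that
\[
\mW(\mK):=\E\sup_{\M\in\mK}|\langle\bH,\M\rangle|\le\frac{\tau m}{32},\qquad\text{where }\bH=\sum_{k=1}^m\varepsilon_kw_k\tilde\va_k\tilde\va_k^* .
\]
Then with probability at least $1-e^{-\tau m/(100\lambda)}$, for all $\M\in\mK$,
\[
\E\big[\chi\min\{w|\va^*\M\va|,\lambda\}\big]\ge\tau\quad\Longrightarrow\quad\sum_{k=1}^mw_k|\va_k^*\M\va_k|\ge\frac{\tau m}2 .
\]
\end{proposition}

Section~\ref{sub:quad} bounds the expectation on the left from below, and Section~\ref{sub:cov} bounds $\mW(\mK)$ from above. We first construct $\chi$, $\tilde\va$ and $w$ on an enlarged probability space.

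\subsubsection{Symmetrization and Truncation}\label{sub:trunc}

Let $\z,\z'$ be independent vectors with the law of $\va$, and let $\theta_1,\dots,\theta_n$ be independent signs. We realize $\va$ as
\[
a_i=u_i+\theta_iv_i,\qquad u_i=\tfrac12(z_i+z_i'),\qquad v_i=\tfrac12(z_i-z_i').
\]
Then $\E|u_i|^2=\E|v_i|^2=1/2$. Put $\hat z_i=\max\{|z_i|,|z_i'|\}$, $\mB_i=\{\hat z_i^2\le t\}$ and $\mB_{ij}=\mB_i\cap\mB_j$. Since $|v_i|\le\hat z_i$, Definition~\ref{def:class} gives
\begin{equation}\label{eq:tail}
\E\big[\hat z_i^4\one_{\mB_i^c}\big]\le\zeta,\qquad\E\big[|v_i|^2\one_{\mB_i^c}\big]\le\zeta/t\le\zeta/16 .
\end{equation}

Let $\pi_0=t/K^4=\zeta/(2^{11}nt)$. For each $i$, toss an additional independent coin with success probability $\pi_0$. Let $\mathcal O_i$ be the event that the coin succeeds or $\hat z_i>K$. By Markov's inequality, $\pi_0\le\PP(\mathcal O_i)\le3\pi_0$. Define $b_i=a_i$ outside $\mathcal O_i$, and $b_i=\E[a_i\mid\mathcal O_i]$ on $\mathcal O_i$. The coin ensures that $|\E[a_i\mid\mathcal O_i]|^4\le t/\pi_0=K^4$. Thus $\vb$ has independent entries with
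\begin{equation}\label{eq:b}
\E b_i=0,\qquad\E|b_i|^2\le1,\qquad|b_i|\le K .
\end{equation}
Let $\chi$ be the indicator that no $\mathcal O_i$ occurs. It does not depend on the signs $\theta_i$, and
\begin{equation}\label{eq:chi}
\PP(\chi=0)\le3n\pi_0\le\zeta/(512t).
\end{equation}
Since $K^2\ge t$, on $\mB_{ij}$ the same bound holds conditionally on $(z_i,z_i',z_j,z_j')$.

\subsection{Quadratic Form}\label{sub:quad}

For $\M\in\mH_n$, define
\[
X_{ii}=\tfrac12\M_{ii}(|z_i|^2-|z_i'|^2),\qquad X_{ij}=2\Re(\overline{v_i}\M_{ij}v_j)\ \ (i\ne j),\qquad\sigma_{ij}=\big(\E[X_{ij}^2\one_{\mB_{ij}}]\big)^{1/2}.
\]
These arrays are symmetric. Sums over $i,j$ run over all ordered pairs, including $i=j$.

\begin{lemma}\label{lm:xi}
For all $\M\in\mH_n$,
\begin{equation}\label{eq:sigma}
\sigma_{ij}\ge\tfrac12\sqrt\zeta\,|\M_{ij}|,\qquad\Var(\va^*\M\va)\le4\sum_{i,j}\sigma_{ij}^2,\qquad\Var(\va^*\M\va)\le t\nm\M_F^2 .
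\end{equation}
There are also nonnegative functions $\xi_{ij}$ of $(z_i,z_i',z_j,z_j')$, which do not depend on $\M$ and vanish outside $\mB_{ij}$, such that
\[
\E\xi_{ij}^2\le2,\qquad\xi_{ij}^2\le L,\qquad|X_{ij}|\one_{\mB_{ij}}\le\sigma_{ij}\xi_{ij}.
\]
\end{lemma}

\begin{proof}
We have $\E X_{ii}^2=\frac12\M_{ii}^2(\E|a_i|^4-1)$, and for $i\ne j$,
\[
\E X_{ij}^2=\tfrac12|\M_{ij}|^2+\tfrac12\Re\big(\M_{ij}^2\,\overline{\E a_i^2}\,\E a_j^2\big).
\]
In both cases $\frac\zeta2|\M_{ij}|^2\le\E X_{ij}^2\le\frac t2|\M_{ij}|^2$. Also $X_{ii}^2\le\frac14\M_{ii}^2\hat z_i^4$, and $X_{ij}^2\le4|\M_{ij}|^2|v_i|^2|v_j|^2$ for $i\neq j$. So~\eqref{eq:tail} gives $\E[X_{ij}^2\one_{\mB_{ij}^c}]\le\frac\zeta4|\M_{ij}|^2$ in both cases, and therefore $\sigma_{ij}^2\ge\frac12\E X_{ij}^2$. The variables $\M_{ii}(|a_i|^2-1)$ and $2\Re(\overline{a_i}\M_{ij}a_j)$, $i<j$, are orthogonal, with second moments $2\E X_{ii}^2$ and $4\E X_{ij}^2$. Hence $\Var(\va^*\M\va)=2\sum_{i,j}\E X_{ij}^2$, which is the identity of~\cite[Lemma~9]{KS}. This proves~\eqref{eq:sigma}.

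The variable $X_{ij}\one_{\mB_{ij}}$ is real-linear in the entry $\M_{ij}$, and $\sigma_{ij}$ is a Euclidean norm of this entry. Let $\xi_{ij}$ be the pointwise maximum of $|X_{ij}|\one_{\mB_{ij}}$ over all entries of norm one. Then $\xi_{ij}^2$ is the sum of $X_{ij}^2\one_{\mB_{ij}}$ over an orthonormal basis, which has at most two elements. So $\E\xi_{ij}^2\le2$. Finally, $|X_{ij}|\le2t|\M_{ij}|$ on $\mB_{ij}$, which gives $\xi_{ij}\le4t/\sqrt\zeta=\sqrt L$.
\end{proof}

We can now define the family of weights.

\begin{definition}\label{def:w}
Let $0<\mu\le1\le F\le\sqrt t$. Put $N=\lceil L\rceil$ and $W=(1+4\mu^2L+1024F^2/\zeta)^{1/2}$. Given a list of index pairs $(i_1,j_1),\dots,(i_N,j_N)$, let $\nu_i$ be the fraction of its pairs that contain $i$. If $\max_i\nu_i\le2\mu^2+2/t$, we call the list and the weight
\[
w=\min\{\hat w,W\},\qquad\hat w=\Big(1+\frac1N\sum_{l=1}^N\xi_{i_lj_l}^2\Big)^{1/2},
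\]
\emph{$(\mu,F)$-admissible}.
\end{definition}

There are at most $n^{2N}$ admissible weights, and each satisfies $\E w^2\le3$ and $w^2\le2L$. Without a weight, $\E|\va^*\M\va|$ can be of order $\zeta/T$ for $\nm\M_F=1$. The next proposition shows that a suitable admissible weight restores the order $\sqrt\zeta$, with no loss in $T$.

\begin{proposition}\label{pr:quad}
Let $0<\mu\le1\le F\le\sqrt t$, and let $\M\in\mH_n$ satisfy $\nm\M_F\le F$. Suppose that there are numbers $p_{ij}=p_{ji}\ge0$ with
\begin{equation}\label{eq:p}
\sum_{i,j}p_{ij}=1,\qquad\max_i\sum_jp_{ij}\le\mu^2,\qquad\sum_{i,j}\sqrt{p_{ij}}\,\sigma_{ij}\ge\frac{\sqrt\zeta}2 .
\end{equation}
Then some $(\mu,F)$-admissible weight $w$ satisfies
\[
\E\big[\chi\min\{w|\va^*\M\va|,\,L\sqrt\zeta\}\big]\ge10^{-5}\sqrt\zeta .
\]
\end{proposition}

\begin{proof}
Put $\kappa=\sqrt\zeta/2$. After scaling $\M$ down, we may assume that the last sum in~\eqref{eq:p} equals $\kappa$. There are five steps.

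\textbf{Step 1. Expansion in the signs.}
Let $S_i=2\Re\big(\overline{v_i}\sum_{j\ne i}\M_{ij}u_j\big)$. Up to a term that does not depend on the signs, $\va^*\M\va$ equals
\[
\sum_i\theta_i(X_{ii}+S_i)+\sum_{i<j}\theta_i\theta_jX_{ij}.
\]
Its second moment with respect to $\theta$ is therefore at least $\Sigma^2:=\sum_i(X_{ii}+S_i)^2+\sum_{i<j}X_{ij}^2$. By Bonami's lemma~\cite[Chapter~9]{OD}, a real polynomial $P$ of degree at most two in independent signs satisfies $\E P^4\le81(\E P^2)^2$. The Paley--Zygmund inequality now gives
\begin{equation}\label{eq:PZ}
\PP_\theta\big(|\va^*\M\va|\ge\Sigma/\sqrt2\big)\ge1/324 .
\end{equation}

\textbf{Step 2. The ideal weight.}
Let $\bar w=(1+\sum_{i,j}p_{ij}\xi_{ij}^2)^{1/2}$. Put $Y_{ij}=X_{ij}\one_{\mB_{ij}}/\sigma_{ij}$, with $Y_{ij}=0$ if $\sigma_{ij}=0$. Since $|Y_{ij}|\le\xi_{ij}$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:UV}
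\sqrt2\,\bar w\,\Sigma\ge U+V,\qquad U:=\sum_{i,j}\sqrt{p_{ij}}\,\sigma_{ij}Y_{ij}^2,\qquad V:=\sum_i\sqrt{p_{ii}}\,Y_{ii}S_i .
\end{equation}
Here $0\le U\le L\kappa$ and $\E U=\kappa$. Let $\rho_i$ be the Euclidean norm of the $i$-th row of $\M$. Then $\sum_i\sqrt{p_{ii}}\,\rho_i\le F$, and
\begin{equation}\label{eq:S}
\E[S_i\mid z_i,z_i']=0,\qquad\E[S_i^2\mid z_i,z_i']\le2|v_i|^2\rho_i^2 .
\end{equation}
As $|v_i|^2\le t$ on $\mB_i$, it follows that $\E V=0$ and $\nm V_{L_2}\le\sqrt{2t}\,F\le\sqrt2\,t$.

\textbf{Step 3. A good event.}
Let $\mG=\{\chi=1,\ \bar w\le W\}$, and fix $i,j$, possibly equal. The pairs that meet $\{i,j\}$ contribute at most $4\mu^2L$ to $\bar w^2$. The contribution of the other pairs has mean at most $2$ and is independent of $(z_i,z_i',z_j,z_j')$. By Markov's inequality and the conditional form of~\eqref{eq:chi},
\begin{equation}\label{eq:G}
\PP(\mG^c\mid z_i,z_i',z_j,z_j')\le\frac{\zeta}{512F^2}+\frac\zeta{512t}\le\frac{\zeta}{256F^2}\qquad\text{on }\mB_{ij}.
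\end{equation}

\textbf{Step 4. The truncated expectation.}
By~\eqref{eq:G}, $\E[U\one_\mG]\ge\frac{255}{256}\kappa$. By~\eqref{eq:S}, \eqref{eq:G} and the conditional Cauchy--Schwarz inequality,
\[
|\E[V\one_\mG]|=|\E[V\one_{\mG^c}]|\le\frac{\sqrt\zeta}{16F}\sum_i\sqrt{p_{ii}}\,\rho_i\,\E\big[\sqrt2\,|v_i|\,|Y_{ii}|\big]\le\frac\kappa8 .
\]
Also $\E V^2/(4L\kappa)\le t^2/(2L\kappa)=\kappa/8$. Since $U\le L\kappa$,
\[
\min\{U+V,2L\kappa\}\ge U+\min\{V,L\kappa\}\ge U+V-\frac{V^2}{4L\kappa}.
\]
Together with~\eqref{eq:UV}, these bounds yield
\begin{equation}\label{eq:ideal}
\E\big[\one_\mG\min\{\sqrt2\,\bar w\,\Sigma,\,2L\kappa\}\big]\ge\kappa/2 .
\end{equation}

\textbf{Step 5. Sampling the weight.}
Draw $N$ pairs independently from the distribution $(p_{ij})$. Then $\E\nu_i\le2\mu^2$ and $\sum_i\Var\nu_i\le2/N\le1/(8t^2)$. By Chebyshev's inequality, the list is admissible with probability at least $31/32$.

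For fixed $\z,\z'$, the variable $\hat w^2$ has mean $\bar w^2$ and variance at most $(L/N)(\bar w^2-1)\le\bar w^4/4$. Hence $\hat w<\bar w/2$ has probability at most $4/9$. So at every point of $\mG$, with probability at least $1/2$ the list is admissible and $w\ge\bar w/2$. By Fubini's theorem, \eqref{eq:PZ} and~\eqref{eq:ideal},
\begin{align*}
\E_{\rm list}\Big[\one_{\{\text{admissible}\}}\,\E\big[\chi\min\{w|\va^*\M\va|,2L\kappa\}\big]\Big]
&\ge\frac1{648}\,\E\Big[\one_\mG\min\Big\{\frac{\bar w\,\Sigma}{2\sqrt2},2L\kappa\Big\}\Big]\\
&\ge\frac{\kappa}{8\cdot648}\ge10^{-5}\sqrt\zeta .
\end{align*}
Some admissible list therefore attains this value.
\end{proof}

\subsection{Weighted Covariance Estimation}\label{sub:cov}

We need two known inequalities for random matrices.

\begin{fact}[{\cite[Corollary~2.2 and Lemma~2.5]{BBvH}}]\label{f:BBvH}
Let $\pmb A_l\in\C^{n\times n}$ be fixed, and let $G_l$ be independent standard real Gaussian variables. Put $v^2=\sup_{\nm{\pmb Y}_F\le1}\sum_l|\Tr(\pmb A_l\pmb Y)|^2$. Then
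\[
\E\Big\|\sum_lG_l\pmb A_l\Big\|_{op}\lesssim\Big\|\sum_l\pmb A_l\pmb A_l^*\Big\|_{op}^{1/2}+\Big\|\sum_l\pmb A_l^*\pmb A_l\Big\|_{op}^{1/2}+v\log^{3/2}(2n).
\]
\end{fact}

\begin{fact}[{\cite[Theorem~5.1.1]{TroppM}}]\label{f:Ch}
If $\X_l$ are independent positive semidefinite $n\times n$ matrices with $\nm{\X_l}_{op}\le B$, then $\E\nm{\sum_l\X_l}_{op}\le2\nm{\sum_l\E\X_l}_{op}+B\log n$.
\end{fact}

Part~(a) of the next lemma is a version for bounded entries of a theorem of Vershynin~\cite{Ver}. What matters here is that the coefficient of $n$ in $\tilde n$ does not depend on the tails. Part~(b) uses Rudelson's self-bounding argument~\cite{Rud}.

\begin{lemma}\label{lm:op}
Let $\vb_1,\dots,\vb_m\in\C^n$ have jointly independent entries satisfying~\eqref{eq:b}.
\begin{itemize}
\item[(a)] For fixed $\x_1,\dots,\x_m\in\C^n$, we have $\E\nm{\sum_k\x_k\vb_k^*}_{op}\lesssim\sqrt{\tilde n}\,\nm{\sum_k\x_k\x_k^*}_{op}^{1/2}$.
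\item[(b)] For fixed $\vw\in\R^m$, we have $\E\nm{\sum_k\varepsilon_kw_k\vb_k\vb_k^*}_{op}\lesssim\sqrt{\tilde n}\,\nm\vw_{\ell_2}+\tilde n\nm\vw_{\ell_\infty}$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Let $\bG=\sum_k\x_k\x_k^*$ and $\pmb A_{kj}=\overline{b_{kj}}\,\x_k\pmb e_j^*$, where $\pmb e_j$ is the $j$-th basis vector. By symmetrization and comparison of signs with Gaussian variables, the left side is at most $C\,\E\nm{\sum_{k,j}G_{kj}\pmb A_{kj}}_{op}$. We apply Fact~\ref{f:BBvH} conditionally on the $\vb_k$. Since $\sum_{k,j}|\Tr(\pmb A_{kj}\pmb Y)|^2\le K^2\Tr(\pmb Y\bG\pmb Y^*)$, we have $v^2\le K^2\nm{\bG}_{op}$. The sums $\sum\pmb A_{kj}\pmb A_{kj}^*$ and $\sum\pmb A_{kj}^*\pmb A_{kj}$ have independent summands of norm at most $K^2\nm{\bG}_{op}$. Their means are dominated by $n\bG$ and $(\Tr\bG)\pmb I$, respectively. By Fact~\ref{f:Ch}, both have expected norm at most $C\tilde n\nm{\bG}_{op}$.

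(b) Let $\bH=\sum_k\varepsilon_kw_k\vb_k\vb_k^*$, $\Theta=\E\nm{\bH}_{op}$ and $\bG=\sum_kw_k^2\vb_k\vb_k^*$. The diagonal satisfies
\[
\E_\varepsilon\max_i|\bH_{ii}|\le\sqrt{2\log(2n)}\,\max_i\Big(\sum_kw_k^2|b_{ki}|^4\Big)^{1/2}\le K\sqrt{2\log(2n)}\,\nm{\bG}_{op}^{1/2}.
\]
The off-diagonal part of $\bH$ equals $4\E_I\bH_{II^c}$, where $I$ is a uniformly random set of indices. For fixed $I$, we apply~(a) to the vectors $(\vb_k)_{I^c}$, conditionally on $\x_k=\varepsilon_kw_k(\vb_k)_I$. Altogether, $\Theta^2\lesssim\tilde n\,\E\nm{\bG}_{op}$. On the other hand, symmetrization and contraction give $\E\nm{\bG}_{op}\le\nm\vw_{\ell_2}^2+2\nm\vw_{\ell_\infty}\Theta$. Solving the resulting quadratic inequality for $\Theta$ proves~(b).
\end{proof}

We now allow the weights to depend on the sampling vectors. Call a triple $(\mu,F,R)$ \emph{allowed} if
\[
0<\mu\le1\le F\le\min\{R,\sqrt t\}\qquad\text{and}\qquad\min\{F,\mu R\}\le8 .
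\]
For such a triple, put $Q=R^2+\mu tR$. We consider the compact convex sets
\[
\mK_{F,R}=\{\M\in\mH_n:\nm\M_F\le F,\ \nm\M_*\le R\},\qquad\mK_0=\Big\{\M\in\mH_n:\sum_{i,j}\sigma_{ij}^2\le\frac\zeta4\Big\}.
\]
By~\eqref{eq:sigma}, every $\M\in\mK_0$ has $\nm\M_F\le1$.

\begin{proposition}\label{pr:W}
Let $(\mu,F,R)$ be allowed and let $w$ be $(\mu,F)$-admissible. Let $J$ be the set of indices that occur in the list defining $w$, and let $\Lambda\ge1$.
\begin{itemize}
\item[(a)] Take $\tilde\va=\va_J+\vb_{J^c}$. If $m\ge\Lambda\zeta^{-1}(nQ+R^2L^2\sqrt n)$, then $\mW(\mK_{F,R})\lesssim m\sqrt{\zeta/\Lambda}$.
\item[(b)] Take $\tilde\va=\va$. If $m\ge\Lambda(n^2+\zeta^{-1}L^2\sqrt n)$, then $\mW(\mK_0)\lesssim m\sqrt{\zeta/\Lambda}$.
\end{itemize}
\end{proposition}

\begin{proof}
The pair $(w,\va_J)$ is independent of $\tilde\va_{J^c}$, and $|J|\le2N\le4L$. We split $\bH$ into blocks according to $J$. The two mixed blocks are adjoint to each other, so it suffices to treat one of them.

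\textbf{Step 1. Weighted moments.}
Let $e=\{i,j\}$. The function $\xi_{ij}$ is independent of $\va_{e^c}$, and it vanishes unless $\nm{\va_e}_{\ell_2}^2\le2t$. Hence, for $\x\in\C^n$,
\[
\E\big[\xi_{ij}^2|\va^*\x|^2\big]\le4t\nm{\x_e}_{\ell_2}^2+2\nm\x_{\ell_2}^2,\qquad
\E\big[\xi_{ij}^2\nm{\va_J}_{\ell_2}^4\big]\le2\,\E\big(2t+\nm{\va_{J\setminus e}}_{\ell_2}^2\big)^2 .
\]
Moreover, $\E\nm{\va_J}_{\ell_2}^4\le|J|^2+t|J|\lesssim L^2$. Put $\bD=\pmb I+\sqrt t\,\diag(\sqrt{\nu_i})$. Averaging over the list, we obtain
\begin{equation}\label{eq:mom}
\E[w^2\va\va^*]\preceq3\pmb I+4t\diag(\nu_i)\preceq4\bD^2,\qquad\E\big[w^2\nm{\va_J}_{\ell_2}^4\big]\lesssim L^2 .
\end{equation}
In particular, $\E\nm{\bH_{JJ}}_F\lesssim L\sqrt m$ in both parts of the proposition.

\textbf{Step 2. The mixed block in (a).}
Let $\M\in\mK_{F,R}$. Since $\sum_i\nu_i\le2$ and $\max_i\nu_i\le2\mu^2+2/t$,
\[
\nm{\bD\M}_*\le R+\sqrt t\,\min\big\{\sqrt2F,\ R\sqrt{2\mu^2+2/t}\big\}\lesssim R+\sqrt t\,\min\{F,\mu R\}\lesssim\sqrt Q .
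\]
The last inequality uses $\min\{F,\mu R\}^2\le8\mu R$. Let $\x_k=\varepsilon_kw_k\bD^{-1}(\va_k)_J$. By~\eqref{eq:mom} and $w^2\le2L$, we have $\E\x_k\x_k^*\preceq4\pmb I$ and $\E\nm{\x_k}_{\ell_2}^4\lesssim L^3$. Bounding the deviation from the mean in the Frobenius norm gives $\E\nm{\sum_k\x_k\x_k^*}_{op}\lesssim m+L^{3/2}\sqrt m$. Now
\[
|\langle\bH_{JJ^c},\M\rangle|\le\nm{\bD^{-1}\bH_{JJ^c}}_{op}\nm{\bD\M}_*,\qquad\bD^{-1}\bH_{JJ^c}=\sum_k\x_k(\vb_k)_{J^c}^* .
\]
By Lemma~\ref{lm:op}(a), applied conditionally on the $\x_k$, this block contributes at most a constant times $(\tilde nQ)^{1/2}(m+L^{3/2}\sqrt m)^{1/2}$.

\textbf{Step 3. The large block in (a).}
We apply Lemma~\ref{lm:op}(b) conditionally on the weights. Since $\E w^2\le3$ and $RW\lesssim R(\mu t+F)/\sqrt\zeta\le Q/\sqrt\zeta$,
\[
R\,\E\nm{\bH_{J^cJ^c}}_{op}\lesssim R\sqrt{\tilde nm}+\tilde nRW\lesssim\sqrt{\tilde nQm}+\tilde nQ/\sqrt\zeta .
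\]

\textbf{Step 4. Conclusion of (a).}
The previous steps give
\begin{equation}\label{eq:Wsum}
\mW(\mK_{F,R})\lesssim RL\sqrt m+\sqrt{\tilde nQm}+\frac{\tilde nQ}{\sqrt\zeta}+\big(\tilde nQL^{3/2}\sqrt m\big)^{1/2}.
\end{equation}
We have $Q\le\sqrt L\,R^2$, $K^2\lesssim\sqrt{nL}$ and $\log^6(2n)\lesssim\sqrt n$. Consequently,
\[
\tilde nQ\lesssim nQ+R^2\sqrt n\,L\log^3(2n)\lesssim nQ+R^2\sqrt n\,(L^2+\sqrt n)\lesssim\zeta m/\Lambda .
\]
Similarly, $\tilde n^2\lesssim n^2+nL\sqrt n\lesssim nm$, so that $\tilde nQL^{3/2}\sqrt m\lesssim R^2L^2\sqrt n\,m\le\zeta m^2/\Lambda$. Finally, $R^2L^2\le\zeta m/\Lambda$. Each term in~\eqref{eq:Wsum} is therefore at most $Cm\sqrt{\zeta/\Lambda}$.

\textbf{Step 5. Proof of (b).}
By~\eqref{eq:mom}, $\E\nm{\bH_{JJ^c}}_F^2\le mn\,\E[w^2\nm{\va_J}_{\ell_2}^2]\lesssim mnL$. For $\M\in\mK_0$, put $\M'=\M_{J^cJ^c}$. Then $|\Tr\M'|\le\sqrt n$, and by~\eqref{eq:sigma} the variable $\va^*\M'\va-\Tr\M'$ has $L_2$-norm at most $\sqrt\zeta$. These variables span a real space of functions of $\va_{J^c}$, of dimension at most $n^2$. With an orthonormal basis $(\varphi_l)$ of this space,
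\[
|\langle\bH_{J^cJ^c},\M\rangle|\le\sqrt n\,\Big|\sum_k\varepsilon_kw_k\Big|+\sqrt\zeta\,\Big(\sum_l\Big(\sum_k\varepsilon_kw_k\varphi_l(\va_k)\Big)^2\Big)^{1/2}.
\]
By independence, the right side has mean at most $\sqrt{3nm}+n\sqrt{3\zeta m}$. Thus $\mW(\mK_0)^2\lesssim m(L^2+nL+\zeta n^2)$. It remains to note that
\[
nL/\zeta\le n^2+\sqrt n\,(L/\zeta)^{3/2}\le n^2+\sqrt n\,L^2/\zeta\le m/\Lambda .
\]
The first inequality follows by comparing $n$ with $L/\zeta$, and the second from $L\ge1/\zeta$.
\end{proof}

\subsection{Lower Bounds for the Sampling Operator}

We combine the two estimates.

\begin{proposition}\label{pr:main}
Each of the following statements holds with probability at least $1-e^{-cgm}$, simultaneously for all $q\ge1$.
\begin{itemize}
\item[(a)] Let $(\mu,F,R)$ be allowed and $m\ge C\zeta^{-1}(nQ+R^2L^2\sqrt n)$. Then $\nm{\mA(\M)}_{\ell_q}\gtrsim h_qm^{1/q}$ for every $\M\in\mK_{F,R}$ for which there is $\pmb Z\in\mH_n$ with $\nm{\pmb Z}_F=1$, $\nm{\pmb Z}_{op}\le\mu$ and $\langle\pmb Z,\M\rangle\ge1$.
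\item[(b)] Let $m\ge C(n^2+\zeta^{-1}L^2\sqrt n)$. Then $\nm{\mA(\M)}_{\ell_q}\gtrsim h_qm^{1/q}\nm\M_F$ for every $\M\in\mH_n$.
\item[(c)] Let $m\ge C(n+L\sqrt n)$. Then $\nm{\mA(\M)}_{\ell_q}\gtrsim m^{1/q}\nm\M_*$ whenever $\Tr\M\ge\frac12\nm\M_*$.
\end{itemize}
\end{proposition}

\begin{proof}
In~(a), condition~\eqref{eq:p} holds with $p_{ij}=|\pmb Z_{ij}|^2$, by~\eqref{eq:sigma}. In~(b), we take $\mu=F=R=1$ and normalize $\M$ so that $\sum\sigma_{ij}^2=\zeta/4$. Then $\M\in\mK_0$, $\nm\M_F\le1$, and~\eqref{eq:p} holds with $p_{ij}=4\sigma_{ij}^2/\zeta$.

In both cases we apply Proposition~\ref{pr:SB} to each admissible weight, with $\tau=10^{-5}\sqrt\zeta$ and $\lambda=L\sqrt\zeta$. Its hypothesis follows from Proposition~\ref{pr:W} when $C$ is large. By the scalar Chernoff bound, the empirical mean of each $\xi_{ij}^2$ exceeds $4$ with probability at most $e^{-cm/L}$. The total failure probability is at most $(n^{2N}+n^2)e^{-cm/L}$. Since $m\ge CL^2\sqrt n$, this is at most $e^{-c'gm}$.

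Outside the exceptional event, Proposition~\ref{pr:quad} provides for each $\M$ under consideration an admissible weight whose sample values $\vw=(w_k)$ satisfy
\[
\sum_kw_k|\va_k^*\M\va_k|\gtrsim\sqrt\zeta\,m,\qquad\nm\vw_{\ell_2}^2\le5m,\qquad\nm\vw_{\ell_\infty}^2\le2L .
\]
Let $q'$ be conjugate to $q$. If $q\le2$, then $\nm\vw_{\ell_{q'}}\le(5m)^{1/q'}(2L)^{1/q-1/2}$. If $q\ge2$, then $\nm\vw_{\ell_{q'}}\le\sqrt5\,m^{1/q'}$. H\"older's inequality now proves~(a) and~(b).

For~(c), we apply Proposition~\ref{pr:SB} to the unit ball of the nuclear norm, with $w=1$, $\tilde\va=\vb$, $\lambda=4t$ and $\tau=1/4$. We have $\tilde n\lesssim n+\sqrt n\,(L+\log^6(2n))\lesssim n+L\sqrt n$. Lemma~\ref{lm:op}(b) gives $\mW\lesssim\sqrt{\tilde nm}+\tilde n$, which is small enough when $C$ is large. Let $\nm\M_*=1$ and $\Tr\M\ge1/2$. Then $\E|\va^*\M\va|\ge1/2$, and $\E(\va^*\M\va)^2\le2t$ by~\eqref{eq:sigma}. Using $\min\{x,\lambda\}\ge x-x^2/(4\lambda)$ and~\eqref{eq:chi}, we get
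\[
\E\big[\chi\min\{|\va^*\M\va|,4t\}\big]\ge\frac12-\frac18-\sqrt{2t\,\PP(\chi=0)}\ge\frac14 .
\]
Hence $m^{1-1/q}\nm{\mA(\M)}_{\ell_q}\ge\nm{\mA(\M)}_{\ell_1}\ge m/8$ for all such $\M$, with probability at least $1-e^{-m/(1600t)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:F}}\label{sub:proofF}

Here and in the next subsection we intersect at most three events from Proposition~\ref{pr:main}. Since $gm\ge C_1$, this only changes the constant $c_1$. Recall that $m_0\asymp\zeta^{-1}rL^2\sqrt n$.

We first claim that, with the required probability, all $\M\in\mH_n$ satisfy
\begin{equation}\label{eq:I}
\nm\M_*\le8\sqrt r\,\nm\M_F\quad\Longrightarrow\quad\nm{\mA(\M)}_{\ell_q}\gtrsim h_qm^{1/q}\nm\M_F .
\end{equation}
If $m_F=n^2$, this follows from Proposition~\ref{pr:main}(b). Otherwise, normalize $\nm\M_F=1$ and use Proposition~\ref{pr:main}(a) with $(\mu,F,R)=(1,1,8\sqrt r)$ and $\pmb Z=\M$. In this case $Q=64(r+T\sqrt r)$.

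Now let $\M=\M^\sharp-\M_0$ and apply Lemma~\ref{lm:cone}. If $\Tr\M\ge\frac12\nm\M_*$, then Proposition~\ref{pr:main}(c) gives $\nm\M_*\lesssim\eta/m^{1/q}$, which suffices because $h_q\le1$. If $\nm\M_*\le8\sqrt r\nm\M_F$, then~\eqref{eq:I} gives $\nm\M_F\lesssim\eta/(h_qm^{1/q})$. In the remaining case, \eqref{eq:cone} holds and $4\nm{\M^r}_*\le4\sqrt r\nm\M_F<\frac12\nm\M_*$. Therefore $8\sqrt r\nm\M_F<\nm\M_*\le8\nm{\M_0^{r,c}}_*$. This proves~\eqref{eq:errF}. \qed

\subsection{Proof of Theorem~\ref{thm:N}}

In place of~\eqref{eq:I}, we show that
\begin{equation}\label{eq:II}
\nm\M_*\le8\nm{\M^r}_*\quad\Longrightarrow\quad\nm{\mA(\M)}_{\ell_q}\gtrsim h_qm^{1/q}\,\nm{\M^r}_*/\sqrt r .
\end{equation}
If $m_*=n^2$, this again follows from Proposition~\ref{pr:main}(b). Otherwise, normalize $\nm{\M^r}_*=\sqrt r$, so that $\nm\M_F\le\nm\M_*\le8\sqrt r$.

Suppose first that $\nm\M_F\le\sqrt t$. Write $\M^r=\sum_{j\le r}\lambda_j\x_j\x_j^*$ with orthonormal eigenvectors $\x_j$ of $\M$. Let $\pmb Z=r^{-1/2}\sum_{j\le r}\operatorname{sign}(\lambda_j)\x_j\x_j^*$, where $\operatorname{sign}(0)=1$. Then $\nm{\pmb Z}_F=1$, $\nm{\pmb Z}_{op}=r^{-1/2}$ and $\langle\pmb Z,\M\rangle=1$. Proposition~\ref{pr:main}(a) applies with
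\[
(\mu,F,R)=\big(r^{-1/2},\ \min\{8\sqrt r,\sqrt t\},\ 8\sqrt r\big),\qquad Q=64(r+T).
\]
Suppose next that $\nm\M_F>\sqrt t$, which forces $t<64r$. We apply Proposition~\ref{pr:main}(a) to $\M/\nm\M_F$, with $\pmb Z=\M/\nm\M_F$ and
\[
(\mu,F,R)=\big(1,\ 1,\ 8\sqrt{r/t}\big),\qquad Q=64r/t+8\sqrt{rt}\lesssim r+T .
\]
In both cases $\nm{\mA(\M)}_{\ell_q}\gtrsim h_qm^{1/q}$, which is~\eqref{eq:II}.

Let $\M=\M^\sharp-\M_0$. The case $\Tr\M\ge\frac12\nm\M_*$ is handled as in Section~\ref{sub:proofF}. If $\nm\M_*\le8\nm{\M^r}_*$, then~\eqref{eq:II} gives $\nm\M_*\lesssim\sqrt r\,\eta/(h_qm^{1/q})$. Otherwise~\eqref{eq:cone} gives $\nm\M_*\le8\nm{\M_0^{r,c}}_*$. This proves~\eqref{eq:errN}. \qed

\section{Proof of the Lower Bounds}\label{sec:lower}

The ambiguities for unimodular entries and for real entries, discussed in~\cite{KS,HL}, come from the matrices
\[
\bE_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\bE_2=\begin{pmatrix}0&\mathrm i\\-\mathrm i&0\end{pmatrix}.
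\]
Both have eigenvalues $\pm1$. We place them on the first two coordinates. For i.i.d.\ entries, their quadratic forms $|a_1|^2-|a_2|^2$ and $-2\Im(\overline{a_1}a_2)$ are centered, with variances $2(\E|a|^4-1)$ and $2(1-|\E a^2|^2)$. So for every law in Theorem~\ref{thm:lower} we can choose $\bE_0\in\{\bE_1,\bE_2\}$ such that $Z_0=\va^*\bE_0\va$ has $\E Z_0^2=2\zeta$.

For the sparse law we take $\bE_0=\bE_2$, and then $\PP(Z_0\ne0)=g/2$. For the two-level law we take $\bE_0=\bE_1$, and then $\PP(Z_0\ne0)=2p(1-p)$ with $p\le4g$. By H\"older's inequality, both laws satisfy
\begin{equation}\label{eq:Z}
\PP(Z_0\ne0)\le\min\{8g,\tfrac12\},\qquad\nm{Z_0}_{L_q}\le4h_q\quad(1\le q\le2).
\end{equation}
In particular, $\E|Z_0|\le4\zeta/T$.

\subsection{Interpolation with Small Nuclear Norm}

We need a lower tail bound for quadratic forms, proved in Appendix~\ref{ap:tail}.

\begin{fact}\label{f:tail}
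Let $\x$ have independent entries in $\mP(\zeta,T)$, and let $\bQ\succeq\pmb0$ be nonzero. Then
\[
\PP\big(\x^*\bQ\x\le\tfrac1{16}\Tr\bQ\big)\le C\exp\big(-c\Tr\bQ/(t\nm{\bQ}_{op})\big).
\]
\end{fact}

\begin{lemma}\label{lm:interp}
Let $n\ge C_3g^{-4}$, $d=\lfloor n/3\rfloor$ and $m\le d^2/2$. Let $\bE\in\mH_n$ be a fixed traceless matrix supported on the first $d$ coordinates, and put $Z=\va^*\bE\va$. With probability at least $0.9$, there is $\bS\in\mH_n$ supported on the last $2d$ coordinates such that $\mA(\bS)=\mA(\bE)$ and
\[
\nm{\bS}_*\lesssim\min\Big\{\sqrt{\frac mn}\,\nm Z_{L_2},\ \ \frac mn\Big(\nm Z_{L_1}+\frac{\nm Z_{L_2}}{\sqrt n}\Big)\Big\}.
\]
\end{lemma}

\begin{proof}
Split the last $2d$ coordinates of $\va_k$ into $\x_k,\x_k'\in\C^d$, and let $\X_k=\x_k(\x_k')^*$. Let $\Pi_k$ be the orthogonal projection of $\C^{d\times d}$ onto the complex span of $\{\X_l:l\ne k\}$. Put $d_k=\nm{\X_k-\Pi_k\X_k}_F$.

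\textbf{Step 1. Distances.}
We show that the event $\Omega=\{\min_kd_k^2\ge d^2/512\}$ has probability at least $0.98$. Since $\Var\nm{\x_k'}_{\ell_2}^2\le td$, Chebyshev's inequality and a union bound show that, with probability at least $0.99$,
\begin{equation}\label{eq:max}
\max_k\nm{\x_k'}_{\ell_2}^2\le d+10\sqrt{tmd}\le11\sqrt t\,d^{3/2}.
\end{equation}
Fix $k$ and condition on the other samples. The projection $P=\mathrm{Id}-\Pi_k$ has rank at least $d^2/2$. We can write $d_k^2=\x_k^*\bQ\x_k$, where $\bQ\succeq\pmb0$ depends on $\x_k'$ and $\nm{\bQ}_{op}\le\nm{\x_k'}_{\ell_2}^2$. Moreover,
\[
\Tr\bQ=\sum_{i=1}^d\nm{P(\pmb e_i(\x_k')^*)}_F^2=(\x_k')^*\bQ'\x_k',
\]
where $\pmb0\preceq\bQ'\preceq d\pmb I$ and $\Tr\bQ'=\operatorname{rank}P$. By Fact~\ref{f:tail}, $\Tr\bQ\ge d^2/32$ except with probability $Ce^{-cd/t}$. If $\x_k'$ satisfies this bound and the one in~\eqref{eq:max}, a second application gives $d_k^2\ge d^2/512$, except with probability $C\exp(-c\sqrt d/t^{3/2})$ over $\x_k$. Since $n\ge C_3T^8$, both exponents are at least $c\,n^{5/16}$ in absolute value. A union bound over $k\le n^2$ completes the step when $C_3$ is large.

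\textbf{Step 2. The interpolant.}
The variables $Z_k=\va_k^*\bE\va_k$ are i.i.d., centered, and independent of all the $\X_l$. On $\Omega$, define
\[
\pmb B=\sum_k\frac{Z_k}{d_k^2}(\X_k-\Pi_k\X_k),\qquad\bS=\frac12\begin{pmatrix}\pmb0&\pmb B\\\pmb B^*&\pmb0\end{pmatrix}.
\]
Then $\va_l^*\bS\va_l=\Re\langle\X_l,\pmb B\rangle=Z_l$ for every $l$, and $\nm{\bS}_*=\nm{\pmb B}_*$.

\textbf{Step 3. Two bounds on the nuclear norm.}
Averaging over the $Z_k$ first gives $\E[\one_\Omega\nm{\pmb B}_F^2]\le512\,m\nm Z_{L_2}^2/d^2$. Hence $\E[\one_\Omega\nm{\pmb B}_*]\lesssim\sqrt{m/d}\,\nm Z_{L_2}$.

For the second bound, write $\pmb B=\pmb B_1-\pmb B_2$ with $\pmb B_1=\sum_kZ_kd_k^{-2}\X_k$. Since $\X_k$ has rank one, $\E\nm{\X_k}_*\le d$. Thus $\E[\one_\Omega\nm{\pmb B_1}_*]\lesssim m\nm Z_{L_1}/d$. The matrix $\X_k$ is isotropic in $\C^{d\times d}$ and independent of $\Pi_k$, so $\E\nm{\Pi_k\X_k}_F^2\le m$. Averaging over the $Z_k$ again, we get $\E[\one_\Omega\nm{\pmb B_2}_F^2]\lesssim m^2\nm Z_{L_2}^2/d^4$, and so $\E[\one_\Omega\nm{\pmb B_2}_*]\lesssim m\nm Z_{L_2}/d^{3/2}$. Markov's inequality finishes the proof.
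\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

In all cases $m\le c_3n^2\le d^2/2$. For $1\le s\le d/2$, let $\bE$ be the direct sum of $s$ copies of $\bE_0$. Then $\nm Z_{L_2}=\sqrt{2s\zeta}$. For the sparse and the two-level law we also have $\nm Z_{L_1}\le4s\zeta/T$ by~\eqref{eq:Z}. Since $n\ge1/g$ implies $\sqrt{\zeta/n}\le\zeta/T$, Lemma~\ref{lm:interp} gives
\begin{equation}\label{eq:Sbound}
\nm{\bS}_*\lesssim\min\Big\{\sqrt{\frac{s\zeta m}{n}},\ \frac{s\zeta m}{Tn}\Big\}.
\end{equation}

(a) Take $s=1$. The hypothesis gives $\zeta m/n\le2c_3D^{-2}\max\{r,T\sqrt r\}$. For small $c_3$, \eqref{eq:Sbound} therefore yields $\nm{\bS}_*\le\sqrt r/D$. We conclude with the null space argument of~\cite{CDD}. Let $\M_+,\M_-\succeq\pmb0$ be the positive and negative parts of $\bE-\bS$. They have the same samples. Since $\bE$ and $\bS$ are supported on disjoint coordinates, each of $\M_\pm$ is a rank-one matrix plus one of the two parts of $\bS$. Hence $\nm{\M_+^{r,c}}_*+\nm{\M_-^{r,c}}_*\le\nm{\bS}_*$. A map $\Delta$ with the stated property would give
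\[
\sqrt2\le\nm{\M_+-\M_-}_F\le D\nm{\bS}_*/\sqrt r\le1,
\]
which is impossible.

(b) Take $s=\lfloor\min\{r,d\}/2\rfloor\gtrsim r$ and $\M_0=\bE$, which has rank $2s\le r$. Now $\zeta m/n\le2c_3\max\{r,T\}$. For small $c_3$, \eqref{eq:Sbound} gives $\nm{\bS}_*<2s=\nm{\M_0}_*$. Since $\bS$ is feasible, $\M_0$ is not a minimizer.

The last assertion of the theorem needs only the first bound in~\eqref{eq:Sbound}, which holds whenever $\E Z_0^2=2\zeta$. \qed

\subsection{Proof of Theorem~\ref{thm:gh}}

Write $\bE_0=\bE_+-\bE_-$, where $\bE_\pm$ are mutually orthogonal projections of rank one. By~\eqref{eq:Z} and the inequality $1-x\ge e^{-2x}$ on $[0,1/2]$, we have $\mA(\bE_0)=\pmb0$ with probability at least $e^{-16gm}$. This proves~(a).

For~(b) with $q\le2$, take either of the two laws. By~\eqref{eq:Z} and Markov's inequality, $\nm{\mA(\bE_0)}_{\ell_q}\le40h_qm^{1/q}$ with probability at least $0.9$. For $q>2$, let $|a|^2=1\pm\sqrt\zeta$ with equal probabilities, with an independent uniform phase, and take $\bE_0=\bE_1$. This law belongs to $\mP(\zeta,T)$ and $|Z_0|\le2\sqrt\zeta$, so the same bound holds surely.

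Put $\lambda=\eta/(40h_qm^{1/q})$. The matrix $\lambda\bE_+$ without noise and the matrix $\lambda\bE_-$ with noise $\lambda\mA(\bE_0)$ produce the same data. Their distance is $\sqrt2\lambda$, so $\Delta$ has error at least $\lambda/\sqrt2$ on one of them. \qed

\section{Stability of Phase Retrieval}\label{sec:PR}

Let $\mathcal F(\x)=\{|\va_k^*\x|^2\}_{k=1}^m=\mA(\x\x^*)$ be the phaseless operator. Under~\eqref{eq:HL}, Huang and Li~\cite[Section~5]{HL} proved that it is stable with constant of order $h_0m^{1/q}$ once $m\gtrsim_\delta f_0n$. Our estimates give the optimal constant.

\begin{theorem}\label{thm:PR}
Assume that the entries of $\va$ are independent and belong to $\mP(\zeta,T)$, and let $m\ge C\zeta^{-1}(Tn+g^{-2}\sqrt n)$. With probability at least $1-e^{-cgm}$, all $\x,\x'\in\C^n$ and $q\ge1$ satisfy
\[
\nm{\mathcal F(\x)-\mathcal F(\x')}_{\ell_q}\ge c\,h_q\,m^{1/q}\,\nm{\x\x^*-\x'(\x')^*}_F .
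\]
Up to universal constants, neither $g$ nor $h_q$ can be increased over the class $\mP(\zeta,T)$ when $n\ge2$.
\end{theorem}

\begin{remark}
If the entries have sub-Gaussian norm at most $\psi\ge1$, one can take $T\asymp\psi^2\log(2\psi/\zeta)$. For large $n$, Theorem~\ref{thm:N} with $r=1$ then shows that PhaseLift recovers all signals robustly from order $\psi^2\log(2\psi/\zeta)\,n/\zeta$ samples. The corresponding bound in~\cite[Theorem~2]{KS} is proportional to $\psi^{20}$.
\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:PR}]
The matrix $\M=\x\x^*-\x'(\x')^*$ has rank at most two, so $\nm\M_*\le\sqrt2\nm\M_F$. The inequality is therefore~\eqref{eq:I} with $r=1$. The pair $\bE_\pm$ from the proof of Theorem~\ref{thm:gh} shows optimality.
\end{proof}

\appendix

\section{Proof of Proposition~\ref{pr:SB}}\label{ap:SB}

Write $\phi(\M)=\chi\min\{w|\va^*\M\va|,\lambda\}$, and let $\phi_k(\M)$ be its sample values. The map $s\mapsto\E\phi(s\M)$ is continuous and vanishes at $0$. After scaling $\M$ down, it thus suffices to treat the set $\mK'=\{\M\in\mK:\E\phi(\M)=\tau\}$, which we may assume is nonempty. Put
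\[
\Xi=\sup_{\M\in\mK'}\Big(\tau-\frac1m\sum_k\phi_k(\M)\Big).
\]
The number $\phi_k(\M)$ is obtained from $w_k\tilde\va_k^*\M\tilde\va_k$ by the contraction $x\mapsto\chi_k\min\{|x|,\lambda\}$, which vanishes at $0$. Symmetrization and contraction give $\E\Xi\le4\mW(\mK)/m\le\tau/8$.

On $\mK'$ we have $0\le\phi\le\lambda$ and $\Var\phi\le\lambda\tau$. For such a class, Bousquet's form of Talagrand's inequality~\cite{Bous} states that, with probability at least $1-e^{-x}$,
\[
\Xi\le\E\Xi+\sqrt{\frac{2x(\lambda\tau+2\lambda\E\Xi)}m}+\frac{\lambda x}{3m}.
\]
For $x=\tau m/(100\lambda)$ the right side is less than $\tau/2$. Since $w_k|\va_k^*\M\va_k|\ge\phi_k(\M)$, the proposition follows. \qed

\section{Proof of Fact~\ref{f:tail}}\label{ap:tail}

We may assume that $\Tr\bQ\ge C't\nm{\bQ}_{op}$ for a large constant $C'$, since otherwise the bound is trivial. Represent $x_i=u_i+\theta_iv_i$ as in Section~\ref{sub:trunc}, and let $I$ be the set of $i$ for which $\mB_i$ occurs. The sum $A=\sum_{i}\bQ_{ii}|v_i|^2\one_{\mB_i}$ has independent terms in $[0,t\nm{\bQ}_{op}]$. By~\eqref{eq:tail}, its mean is at least $\frac7{16}\Tr\bQ$. The Chernoff bound gives $A\ge\frac14\Tr\bQ$, except with probability $\exp(-c\Tr\bQ/(t\nm{\bQ}_{op}))$.

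Condition on $\z,\z'$ with $A\ge\frac14\Tr\bQ$, and on the signs outside $I$. As a function of the remaining signs, $\Phi=\nm{\bQ^{1/2}\x}_{\ell_2}$ is convex and Lipschitz with constant $\lambda=(t\nm{\bQ}_{op})^{1/2}$. It also satisfies $\E\Phi^2\ge A$. Talagrand's convex concentration inequality~\cite{Tal} states that
\[
\PP\big(|\Phi-\operatorname{med}\Phi|\ge x\big)\le4e^{-x^2/(16\lambda^2)}\qquad(x>0).
\]
Integrating this bound gives $\operatorname{med}\Phi\ge\sqrt A-8\lambda\ge\frac38\sqrt{\Tr\bQ}$. Applying it once more with $x=\frac18\sqrt{\Tr\bQ}$ proves the claim. \qed

\end{document}
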